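\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\conv}{conv}

\title[Bounds in terms of vertices and rays]{Bounds for solutions of linear diophantine equations in terms of vertices and rays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
{\small Suppose that the polyhedron $P=\{x\mid Ax=b,\ x\ge 0\}$, with integer $A$ and $b$, has an integer point. Let $q(v)$ be the denominator of a vertex $v$ of $P$. Let $R$ be the convex hull of $0$ and the nonnegative solutions of $Ax=0$ given by Cramer's rule. We show that $P$ has an integer point in the convex hull of the sets $v+(1-1/q(v))R$. Hence all minors that do not come from a vertex or an extreme ray can be dropped from the Borosh--Treybig bound. We also obtain sharp bounds, independent of the dimension, for all vertices of the integer hull.}
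\bigskip

\centerline{\bf Introduction}
\medskip

Throughout, $A$ is an integer $m\times n$ matrix of rank $m$, $b\in\mathbf Z^m$, and
$$P=\{x\in\mathbf R^n\mid Ax=b,\ x\ge0\},\qquad M=P\cap\mathbf Z^n.$$
Borosh and Treybig [1] conjectured that a nonempty $M$ has a point whose coordinates do not exceed $d$, the largest absolute value of an $m\times m$ minor of $(A\ b)$. Veselov [2] proved this, and remarked that the point can be taken to be a vertex of $\conv(M)$.

The number $d$ involves every choice of columns. The polyhedron $P$, however, is described by those minors alone that give its vertices and extreme rays. Do the other minors have any influence on the size of the smallest integer solution? The induction in [2] needs them, because it changes the right-hand side and estimates each new minor by two old ones, which may belong to infeasible bases. We show that the answer is nevertheless no.

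Let $g$ be the g.c.d.\ of the $m\times m$ minors of $A$. Suppose that a set $J$ of $m+1$ columns has rank $m$ and that $Ax=0$ has a nonzero solution $x\ge0$ supported in $J$. By Cramer's rule, the vector $r^J$ with
$$r^J_j=|\det A_{J\setminus\{j\}}|/g\quad(j\in J),\qquad r^J_j=0\quad(j\notin J)$$
is such a solution. We call these vectors {\it generators}. They lie on the extreme rays of the cone $C=\{x\mid Ax=0,\ x\ge 0\}$. Let $R$ be the convex hull of $0$ and the generators. For a rational point $v$, let $q(v)$ be the least positive integer such that $q(v)v$ is integral. Put
$$\Pi=\conv\bigcup_{v}\Bigl(v+\Bigl(1-\frac1{q(v)}\Bigr)R\Bigr),$$
where $v$ runs over the vertices of $P$.

\begin{theorem}
If $M\ne\emptyset$, then $\Pi$ contains a vertex of $\conv(M)$.
\end{theorem}

Since $v+(1-1/q)r$ is a convex combination of $qv$ and $r$, we get a bound for every norm at once.

\begin{corollary}
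If $M\neq\emptyset$, then some vertex $x^0$ of $\conv(M)$ is a convex combination of $0$, the vectors $q(v)v$ and the generators. In particular, $x^0_i\le d^+$ for all $i$, where $d^+$ is the largest coordinate of these vectors.
\end{corollary}

The denominator of a vertex divides the determinant of its basis, so $d^+\le d$ and Corollary 1 contains the theorem of [2]. In Example 1 below, $d^+=6$ while $d$ is exponential in $n$.

Borosh [3] bounded one nonzero nonnegative solution of a homogeneous system by the largest minor. Theorem 1 gives a whole lattice basis of such solutions. Recall that the Hilbert basis of $C$ consists of the nonzero integer points of $C$ that are not sums of two such points.

\begin{corollary}
If $Ax=0$ has a solution with all coordinates positive, then the lattice of its integer solutions has a basis made of elements of the Hilbert basis of $C$ that lie in $R$.
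\end{corollary}

The second theorem concerns all vertices of $\conv(M)$. Let $Q$ be the convex hull of the vertices of $P$. Let $R_0$ be the convex hull of $0$ and the primitive integer vectors on the extreme rays of $C$. Let $\Delta=\max_{|B|=m}|\det A_B|/g$.

\begin{theorem}
Every vertex of $\conv(M)$ lies in both of the sets
$$Q+\Bigl(1-\frac1\Delta\Bigr)R\qquad\text{and}\qquad Q+\Bigl(\frac12\log_2\Delta\Bigr)R_0 .$$
\end{theorem}

In particular, no coordinate of a vertex of $\conv(M)$ exceeds $2d^+$. The classical argument of [4] (see also [5, Ch.~16--17]) gives $Q+(\dim C)R_0$. The factors in Theorems 1 and 2 cannot be decreased (Examples 2 and 3).

The polytope $R$ comes from Henk, Kuhlmann and Weismantel [6], who conjectured that it contains the whole Hilbert basis of $C$. Applied to $(A\ {-b})$, their conjecture would give a version of Corollary 1 for all minimal solutions, with basis determinants in place of $q(v)$. It is true for $m=1$ by a theorem of Sissokho [7], but Kuhlmann and Xu [8] disproved it for $m=2$. Theorem 1 and Corollary 2 are parts of it that hold for every $m$.

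For a corner polyhedron, the first inclusion of Theorem 2 follows from Gomory's bound [9]. The distance from a {\it prescribed} vertex of $P$ to $M$ is a different problem. Sharp bounds for it are given in [8] for $m\le2$, and an asymptotically sharp Euclidean bound in terms of $\det AA^T$ is given in [10]. These bounds involve all minors of $A$.

Our proof of Theorem 1 uses the two reductions of [2]: fixing the bounded variables, and passing to a hyperplane parallel to a facet of $C$. The new point is the comparison of such a section with $P$ in step 3. The addition of weights at the end of the proof of Theorem 2 resembles the one in [8, Theorem 4].

\paragraph{Notation.}
Assume that $M\ne\emptyset$. Put $N=\{1,\dots,n\}$ and $k=n-m$, and fix $x^1\in M$. As in [2], let the rows of the $k\times n$ matrix $H$ be a basis of the lattice of integer solutions of $Ax=0$, and substitute $x=H^Ty+x^1$. This leads to the following setting, in which all the proofs take place.

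A {\it system} of dimension $k$ is a finite family of functions $f_i(y)=h_i^Ty+\beta_i$, $i\in N$, where $\beta_i\in\mathbf Z$ and the vectors $h_i\in\mathbf Z^k$ span $\mathbf R^k$. For a system we write:

$P=\{y\mid f_i(y)\ge0,\ i\in N\}$ and $M=P\cap\mathbf Z^k$;

$C=\{y\mid h_i^Ty\ge0,\ i\in N\}$;

$h_I$ for the family $(h_i)_{i\in I}$;

$\Delta$ for the maximum of $|\det h_I|$ over $|I|=k$, an empty determinant being $1$;

$c_I$ for the vector, defined up to sign, such that $h^Tc_I=\det(h_I,h)$ for all $h$. Here $|I|=k-1$ and $h_I$ is linearly independent.

If one of $\pm c_I$ lies in $C$, we call it the generator belonging to $I$. The sets $Q$, $R$, $R_0$, $\Pi$ are then defined as above. Unimodular changes of coordinates and integer translations preserve all these notions.

We use standard facts on polyhedra from [5, Ch.~8 and 16]. In particular, if $M\neq\emptyset$, then $P=Q+C$, and $\conv(M)$ is a pointed polyhedron with recession cone $C$. Since $R$ is convex and contains $0$, for $\alpha,\beta\ge0$ we have $\alpha R+\beta R=(\alpha+\beta)R\supseteq\alpha R$. The same holds for $R_0$.
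\medskip

\centerline{\bf The proof of Theorem 1}
\medskip

The following result of [11], also used in [2], connects the two settings.

\begin{lemma}
If $B\subseteq N$ and $|B|=m$, then $|\det H_{N\setminus B}|=|\det A_B|/g$.
\end{lemma}

Take $h_i$ to be the columns of $H$, and $\beta_i=x^1_i$. For $J=N\setminus I$, the vector $H^Tc_I$ solves $Ax=0$ and vanishes outside $J$. By Lemma 1, its coordinate with index $j\in J$ is $\pm\det A_{J\setminus\{j\}}/g$. So the two definitions of generators agree, and so do the two definitions of $\Delta$. The substitution also preserves denominators. It is therefore enough to prove both theorems for systems.

We shall lower the dimension by sections and by projections.

\begin{lemma}
Let $h_J$ be linearly independent, $|J|=j\ge1$, and let $s$ be the g.c.d.\ of its $j\times j$ minors. Let $y^*\in\mathbf Z^k$ and $E=\{y\mid f_i(y)=f_i(y^*),\ i\in J\}$. The restrictions of the functions $f_i$, $i\in N$, to $E$, with the lattice $E\cap\mathbf Z^k$, form a system of dimension $k-j$. If its objects are marked by a prime, then $sR'\subseteq R$.
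\end{lemma}

\begin{proof}
Choose coordinates in which $E$ is given by $y_1=\dots=y_j=0$. The vectors $h_J$ then vanish in the last $k-j$ coordinates, and their first $j$ coordinates form a matrix with determinant $\pm s$. Let $c'$ be a generator of the section belonging to $I$. Then $(0,c')\in C$, and the expansion of a block triangular determinant gives $c_{I\cup J}=\pm s(0,c')$. Hence $s(0,c')$ is a generator.
\end{proof}

For a face $F$ of $C$, let $N_F$ be the set of indices $i$ such that $h_i$ vanishes on $F$, and let $j=k-\dim F$. Choose coordinates in which the linear span of $F$ is given by $y_1=\dots=y_j=0$, and put $\pi(y)=(y_1,\dots,y_j)$. The functions $f_i$, $i\in N_F$, depend only on $\pi(y)$ and form a system of dimension $j$. We mark its objects by a bar.

\begin{lemma}
$\pi(P)=\bar P$, $\pi(M)=\bar M$ and $\pi(C)=\bar C$.
\end{lemma}

\begin{proof}
Take an integer vector $u$ in the relative interior of $F$. Then $\pi(u)=0$, and $h_i^Tu>0$ for $i\notin N_F$. Adding a large integer multiple of $u$ to any point makes all inequalities with $i\notin N_F$ true and does not affect the others.
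\end{proof}

We prove Theorem 1 by induction on $k$. For $k=0$ there is nothing to prove. Let $k\ge1$. It suffices to find a section as in Lemma 2 such that $M'\ne\emptyset$, $\conv(M')$ is a face of $\conv(M)$, and $\Pi'\subseteq\Pi$.

1. Suppose that $f_i(y^*)=0$ for some $y^*\in M$ and some $i$ with $h_i\ne0$. Take the section $f_i=0$. Then $\conv(M')$ is a face of $\conv(M)$, the vertices of $P'$ are vertices of $P$, and $R'\subseteq R$. Hence $\Pi'\subseteq\Pi$, as required.

From now on we assume that
\begin{equation}\label{interior}
f_i(y)>0\quad\text{whenever } y\in M \text{ and } h_i\neq0 .
\end{equation}
Then no vertex of $P$ is integral. So $q(v)\ge2$ for every vertex $v$, and
\begin{equation}\label{half}
Q+\tfrac12R\subseteq\Pi .
\end{equation}

2. If $\dim C<k$, let $F=C$. If $\dim C=k$, let $F$ be any facet of $C$. In both cases $j=k-\dim F\ge1$.

Take a vertex of $\bar P$. It is determined by $j$ linearly independent equations $f_i=0$, $i\in J\subseteq N_F$. It is not integral, since otherwise Lemma 3 would give a point of $M$ violating (\ref{interior}). Hence the determinant of these equations has absolute value $s\ge2$.

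Now let $\bar z$ be a vertex of $\conv(\bar M)$, and take the section $\pi(y)=\bar z$. By Lemma 3, $M'\ne\emptyset$ and $\conv(M')$ is a face of $\conv(M)$. The section is obtained by fixing the values of $f_i$, $i\in J$. So Lemma 2 gives
\begin{equation}\label{rays}
R'\subseteq\tfrac12R .
\end{equation}

3. Let $w$ be a vertex of $P'$ and $q=q(w)$. It remains to prove that
\begin{equation}\label{goal}
w+(1-1/q)R'\subseteq\Pi .
\end{equation}
Let $G$ be the face of $P$ that contains $w$ in its relative interior. If $G$ is bounded, then $w\in Q$, and (\ref{goal}) follows from (\ref{half}) and (\ref{rays}).

Let $G$ be unbounded. Since $w$ is a vertex of $P'$, no nonzero vector in the span of $F$ is parallel to $G$. This excludes the case $F=C$. Thus $F$ is a facet, $j=1$, and $G$ is a half-line starting at a vertex $v$ of $P$.

Choose the sign of $y_1$ so that $\bar C=[0,\infty)$. Then $\bar P=[\alpha,\infty)$ for some $\alpha$, and $\bar z=\lceil\alpha\rceil$. After an integer translation, $\bar z=0$. So the section is $y_1=0$, and $y_1>-1$ on $P$.

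The vertex $w$ is determined in the section by $k-1$ equations $f_i=0$, $i\in I$. Let $\delta\geq1$ be the absolute value of their determinant in the variables $y_2,\dots,y_k$. By Cramer's rule, $q$ divides $\delta$. These functions $f_i$ vanish on all of $G$, so the direction of $G$ is the generator $c$ belonging to $I$. Its first coordinate is nonnegative and equals $\pm\det(h_I,e_1)$, so it is $\delta$. As $w_1=0$, we obtain
$$w=v+\frac{|v_1|}{\delta}\,c,\qquad -1<v_1\le0 .$$
Put $p=q(v)$. The number $v_1$ is a multiple of $1/p$, hence $|v_1|\le1-1/p$. Since $\delta\ge q$, this gives
$$w\in v+\frac1q\Bigl(1-\frac1p\Bigr)R .$$
Also $p\ge2$, so (\ref{rays}) gives $R'\subseteq(1-1/p)R$. Therefore
$$w+\Bigl(1-\frac1q\Bigr)R'\subseteq v+\Bigl(\frac1q+1-\frac1q\Bigr)\Bigl(1-\frac1p\Bigr)R=v+\Bigl(1-\frac1p\Bigr)R\subseteq\Pi .$$
This proves (\ref{goal}) and Theorem 1. \qed
\medskip

\centerline{\bf The proof of Corollary 2}
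\medskip

Here we may take all $\beta_i=0$, so $P=C$, and $\dim C=k$ by assumption. We use induction on $k$, the case $k=0$ being trivial. Let $F$ be a facet of $C$, with coordinates such that $\bar C=[0,\infty)$. The hyperplanes $y_1=0$ and $y_1=1$ are sections as in Lemma 2. They have the same cone $F$ and the same polytope $R'\subseteq R$.

Consider the section $y_1=1$. By Lemma 3, $M'\ne\emptyset$. For a vertex $w$ of $P'$, define $I$ and $\delta$ as in step 3. Then $\delta w$ is the generator belonging to $I$, and $q(w)$ divides $\delta$. So $w\in q(w)^{-1}R$, and therefore $\Pi'\subseteq R$. By Theorem 1, some vertex $z$ of $\conv(M')$ lies in $R$.

Suppose that $z$ is a sum of two nonzero integer points of $C$. One of them, say $u$, has first coordinate $0$. Then $z\pm u\in M'$, which is impossible for a vertex. Thus $z$ belongs to the Hilbert basis of $C$.

By induction, the lattice of the section $y_1=0$ has a basis in $R'$ made of Hilbert basis elements of $F$. Since $F$ is a face, they are also Hilbert basis elements of $C$. Together with $z$ they form a basis of $\mathbf Z^k$. \qed
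\medskip

\centerline{\bf The proof of Theorem 2}
\medskip

Let $T$ denote either $(1-1/\Delta)R$ or $(\frac12\log_2\Delta)R_0$. We again use induction on $k$, and the case $k=0$ is trivial. Suppose that some vertex of $\conv(M)$ is not in the polytope $Q+T$. Separate it from $Q+T$ by a linear function $\psi$, and let $z$ maximize $\psi$ among the vertices of $\conv(M)$. Then
\begin{equation}\label{sep}
\psi(z)>\psi(y)\quad\text{for all } y\in Q+T .
\end{equation}

1. We have $z\in Q+C$ and $Q\subseteq Q+T$, so $\psi$ is positive at some point of $C$. Hence $\psi$ is unbounded above on $\conv(M)$, and it increases along some edge starting at $z$. By the choice of $z$, this edge is unbounded. Its direction is an extreme ray $F$ of $C$. Let $u$ be the primitive vector of $F$, so that $\psi(u)>0$.

Project along $F$ as in Lemma 3, with coordinates in which $u=e_k$. A linear function that exposes the edge vanishes on $u$, so it exposes $\pi(z)$ in $\conv(\bar M)$. Thus $\pi(z)$ is a vertex of $\conv(\bar M)$, and by induction $\pi(z)\in\bar Q+\bar T$.

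For $i\notin N_F$ put $a_i=h_i^Tu$, a positive integer. Choose $I\subseteq N_F$ on which the maximum $\bar\Delta$ is attained. Then $c_I=\pm\bar\Delta u$ and $|\det(h_I,h_i)|=a_i\bar\Delta$. Therefore
\begin{equation}\label{growth}
\bar\Delta u\in R,\qquad a_i\bar\Delta\le\Delta\quad(i\notin N_F).
\end{equation}

2. We claim that
\begin{equation}\label{lift}
\bar Q\subseteq\pi(Q),\qquad \bar R\subseteq\pi(R),\qquad \bar R_0\subseteq\pi(R_0).
\end{equation}
The points of $P$ over a vertex of $\bar P$ form a nonempty face, which contains a vertex of $P$. This gives the first inclusion.

Let $\bar c$ be a generator of the projected system, belonging to a set $L\subseteq N_F$ with $|L|=k-2$. (For $k=1$ there are no such generators.) The points of $C$ over $\bar c$ form a half-line. Its endpoint $c$ satisfies $h_i^Tc=0$ for some $i\notin N_F$. The family $h_{L\cup\{i\}}$ is linearly independent and orthogonal to $c$, so $c_{L\cup\{i\}}$ is a multiple of $c$. Expansion of the determinant along the last coordinate gives $\pi(c_{L\cup\{i\}})=\pm a_i\bar c$. Hence $a_ic$ is a generator and $c\in R$. This gives the second inclusion.

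The vector $c$ lies on an extreme ray of $C$. The primitive vector of that ray projects to a positive integer multiple of the primitive vector of the ray through $\bar c$. Every extreme ray of $\bar C$ contains a generator, so the third inclusion follows.

3. By (\ref{lift}), there is a point $y$ with $\pi(y)=\pi(z)$ that lies in
$$Q+(1-1/\bar\Delta)R\qquad\text{or in}\qquad Q+(\tfrac12\log_2\bar\Delta)R_0,$$
according to the choice of $T$. In particular, $y\in P$. Write $z=y+\lambda u$ with real $\lambda$.

Since $z$ is a vertex of $\conv(M)$ and $z+u\in M$, we have $z-u\notin P$. So there is an index $i\notin N_F$ with $f_i(z)\le a-1$, where $a=a_i$. As $f_i(y)\ge0$, we get $\lambda\le1-1/a$. Hence the point $y^+=y+(1-1/a)u$ satisfies $\psi(y^+)\ge\psi(z)$.

On the other hand, $y^+\in Q+T$. For the first choice of $T$, this follows from (\ref{growth}) and
$$1-\frac1{\bar\Delta}+\Bigl(1-\frac1a\Bigr)\frac1{\bar\Delta}=1-\frac1{a\bar\Delta}\le1-\frac1\Delta .$$
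For the second choice, note that $u\in R_0$ and that $1-1/a\le\frac12\log_2a$ for every positive integer $a$. By (\ref{growth}),
$$\frac12\log_2\bar\Delta+1-\frac1a\le\frac12\log_2(a\bar\Delta)\le\frac12\log_2\Delta .$$
This contradicts (\ref{sep}), and Theorem 2 is proved. \qed
\medskip

\centerline{\bf Examples}
\medskip

1. {\it The number $d^+$ can be exponentially smaller than $d$.} Consider the equations
$$2t-w=1,\qquad x_{i1}+2x_{i2}+x_{i3}=6t,\qquad x_{i2}+x_{i4}=2t\qquad(i=1,\dots,\ell).$$
Here $m=2\ell+1$, $n=4\ell+2$, $g=1$ and $M\ne\emptyset$. The columns of $w$, $x_{i2}$, $x_{i4}$ give a minor $\pm2^\ell$, so $d\ge2^\ell$. Let
$$V=\{(0,0,3,1),\ (3,0,0,1),\ (0,1,1,0),\ (1,1,0,0)\}.$$
The vertices of $P$ have $t=1/2$, $w=0$ and each block $(x_{i1},\dots,x_{i4})$ in $V$. All of them have denominator $2$. The extreme rays of $C$ are spanned by the vectors with $t=1$, $w=2$ and each block in $2V$. Such a vector has exactly $m+1$ nonzero coordinates, and deleting the column of $t$ from its support leaves a minor $\pm1$. So these vectors are exactly the generators, and $d^+=6$.

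2. {\it The factors $1-1/q(v)$ and $1-1/\Delta$ are exact.} For $D\ge2$, take the equation $Dx_0-x_1-\dots-x_\ell=1$. The only vertex is $v=e_0/D$, we have $q(v)=\Delta=D$, and the generators are $e_0+De_i$. The sum $x_1+\dots+x_\ell$ is at least $D-1$ on $M$ and at most $\theta D$ on $v+\theta R$. So $v+\theta R$ meets $M$ only if $\theta\ge1-1/D$.

3. {\it The factor $\frac12\log_2\Delta$ is exact.} Take the equations $2x_i-x_{\ell+i}=1$, $i=1,\dots,\ell$. Then $\Delta=2^\ell$, the only vertex of $P$ is $v=\frac12(e_1+\dots+e_\ell)$, and the primitive vectors of the extreme rays are $u_i=e_i+2e_{\ell+i}$. The only vertex of $\conv(M)$ is $v+\frac12(u_1+\dots+u_\ell)$, and $v+\theta R_0$ meets $M$ only if $\theta\ge\ell/2$. In particular, $R$ cannot be replaced by $R_0$ in Theorem 1.

4. {\it A minimal solution need not lie in $\Pi$.} This is the example of [8, Appendix A], with its last variable set equal to $1$:
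$$x_1-x_3+x_4=4,\qquad x_2-5x_3-x_4=-3 .$$
The vectors $q(v)v$ are $(0,1,0,4)$, $(1,0,0,3)$ and $(23,0,3,0)$. The generators are $(1,5,1,0)$ and $(0,6,1,1)$. The function $x_1+3x_2+5x_4$ is at most $23$ on these five vectors, and hence on $\Pi$. It equals $25$ at the solution $(3,4,1,2)$. This solution is componentwise minimal, because every nonzero integer point of $C$ has $x_2\ge5$.

The solution in Example 4 is not a vertex of $\conv(M)$. We do not know whether $\Pi$ always contains all the vertices of $\conv(M)$.

\begin{center}{\bf References}\end{center}

1. Borosh I., Treybig L.~B. Bounds on positive integral solutions of linear Diophantine equations. Proc. Amer. Math. Soc. 55 (1976), 299--304.

2. Veselov S.~I. Bounds for solution of linear diophantine equations. arXiv:0806.4966 (2008). This is the version used here; see also Diskretn. Anal. Issled. Oper., Ser.~1, 8 (2001), no.~1, 17--22 (Russian).

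3. Borosh I. A sharp bound for positive solutions of homogeneous linear Diophantine equations. Proc. Amer. Math. Soc. 60 (1976), 19--21.

4. von zur Gathen J., Sieveking M. A bound on solutions of linear integer equalities and inequalities. Proc. Amer. Math. Soc. 72 (1978), 155--158.

5. Schrijver A. Theory of Linear and Integer Programming. Wiley, Chichester, 1986.

6. Henk M., Kuhlmann S., Weismantel R. On lattice width of lattice-free polyhedra and height of Hilbert bases. SIAM J. Discrete Math. 36 (2022); arXiv:2110.02893.

7. Sissokho P.~A. Geometry of the minimal solutions of a linear Diophantine equation. SIAM J. Discrete Math. 35 (2021); arXiv:2108.05886.

8. Kuhlmann S., Xu L. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052 (2026).

9. Gomory R.~E. Some polyhedra related to combinatorial problems. Linear Algebra Appl. 2 (1969), 451--558.

10. Aliev I., Averkov G., Jones W., Oertel T. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579 (2026).

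11. Shevchenko V.~N. Qualitative Topics in Integer Linear Programming. Transl. Math. Monogr. 156, AMS, Providence, 1997.

\end{document}
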